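# Querying Priced Information in Databases: Conjunctions of Many Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjunctive query with $k$ expensive predicates can be modelled by a $k$-partite hypergraph whose vertices have known costs and unknown Boolean values. An algorithm must decide, for every edge, whether all of its vertices are true. Its *deficiency* is the worst-case ratio of its expected cost to the cost of the cheapest certificate.

For a single processor, Carmo et al. showed that the best deterministic deficiency is $k$, and used randomization to beat this bound when $k=2$. We show that randomization saves a constant factor for every $k\ge2$. We obtain deficiency $(2k+1)/3$ in exponential time and $7k/8$ in polynomial time. The known lower bound is $(k+1)/2$.

For $k$ dedicated processors without preemption, the best known polynomial time algorithm has deficiency $O(k\log^2k)$. We give a randomized polynomial time algorithm with deficiency $3k$, which is optimal up to a constant factor. We also give a deterministic polynomial time algorithm with deficiency $(1+o(1))k\ln k$.

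**Key Words and Phrases:** competitive analysis, priced information, query optimization, randomized algorithms

## 1. INTRODUCTION

Suppose that a table has $k$ columns of complex objects, such as images, and that a query asks for the rows which pass one costly test in each column. A single failed test disposes of a row. An object may occur in many rows, so one test may also dispose of many rows at once. The time needed to answer the query therefore depends heavily on the order of the tests.

Carmo et al. [2007] studied this as a problem on hypergraphs, both for one processor and for one processor per column. They determined the best deterministic guarantee for the sequential case and for the distributed case with preemption. They left gaps for randomized sequential algorithms and for efficient algorithms without preemption. We narrow both gaps.

### 1.1 Problem Statement

An instance of the Dynamic $k$-partite Ordering problem ($\mathsf{D}k\mathsf{O}$) is a triple $\mathcal I=(G,\delta,\gamma)$. Here $G=(V,E)$ is a hypergraph with vertex classes $V_1,\dots,V_k$, and each edge has one vertex in each class. The function $\delta\colon V\to\{0,1\}$ marks each vertex as false or true, and $\gamma(v)$ is the cost of *evaluating* $v$, that is, of learning $\delta(v)$. The algorithm is given $G$ and $\gamma$. We assume that costs are positive rationals, since free vertices can be evaluated at the outset. We write $\gamma(X)=\sum_{v\in X}\gamma(v)$.

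A set $S\subseteq V$ is an *evaluation* if every edge either contains a false vertex of $S$ or is contained in $S$. An algorithm evaluates vertices adaptively until they form an evaluation.

In the *sequential case* ($\mathsf{sD}k\mathsf{O}$), the cost of a run is the total cost of the evaluated vertices. In the *distributed case* ($\mathsf{dD}k\mathsf{O}$), processor $i$ handles $V_i$ and spends $\gamma(v)$ units of time on $v$. The cost of a run is the time until all processors have stopped. In the *non-preemptive model*, work on a vertex cannot be interrupted.

The *state* of a run is the set $Q$ of evaluated vertices together with their values. An edge is *open* if it has no false vertex in $Q$ and is not contained in $Q$. The run may stop exactly when no edge is open. The definitions give the following fact, which we use throughout:

$$S\cap(e\setminus Q)\neq\emptyset\quad\text{for every evaluation $S$ and every open edge $e$.}\tag{1}$$

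### 1.2 Measuring the Performance of Algorithms for $\mathsf{D}k\mathsf{O}$

Let $\mathrm{opt}(\mathcal I)$ be the least cost achievable when $\delta$ is known in advance. This is the minimum over all evaluations $S$ of $\gamma(S)$ in the sequential case, and of $\max_i\gamma(S\cap V_i)$ in the distributed case. The *deficiency* of an algorithm $\mathcal A$ is

$$d(\mathcal A)=\sup_{\mathcal I}\frac{\mathbb E[\text{cost of }\mathcal A\text{ on }\mathcal I]}{\mathrm{opt}(\mathcal I)}.$$

Randomized algorithms must always produce an evaluation, and $\delta$ is fixed before their random choices are made. In the running time of a randomized algorithm, drawing a uniform number from $[0,1]$ or performing an arithmetic operation on it counts as one step. Polynomial time means polynomial in the size of $(G,\gamma)$, with $k$ part of the input.

### 1.3 Statement of Results

The table compares our bounds with those of Carmo et al. for $k\ge3$.

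| Setting | Previous bound | This paper | Lower bound |
|---|---|---|---|
| Sequential, randomized, exponential time | $k$ | $(2k+1)/3$ | $(k+1)/2$ |
| Sequential, randomized, polynomial time | $k$ | $7k/8$ | $(k+1)/2$ |
| Non-preemptive, randomized, polynomial time | $O(k\log^2k)$ | $3k$ | $(k+1)/2$ |
| Non-preemptive, deterministic, polynomial time | $O(k\log^2k)$ | $(1+o(1))k\ln k$ | $k$ |

Section 2 treats the sequential case. Theorem 2.3 gives deficiency $(2k+1)/3$, and holds for all hypergraphs with edges of size at most $k$. It removes two thirds of the gap between $k$ and $(k+1)/2$. Theorem 2.6 uses the vertex classes to obtain $7k/8$ in polynomial time.

Section 3 treats the distributed case. Theorem 3.1 proves the lower bound in the third row; the other lower bounds are due to Carmo et al. Theorem 3.3 gives deficiency $3k$. It also bounds the expected cost by $k\cdot\mathrm{opt}+2k\max_v\gamma(v)$, which approaches the preemptive guarantee when every single cost is small compared with the optimum. Theorem 3.4 gives the deterministic bound.

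Carmo et al. asked whether $(k+1)/2$ is achievable in the sequential case, and whether $k$ is achievable in polynomial time without preemption. We do not reach these exact values. Section 4 lists what remains open.

### 1.4 Related Work

For two processors without preemption, Laber et al. [2002] gave a randomized algorithm with deficiency $8/3$ and a lower bound of $3/2$. For $\mathsf{sD2O}$, Carmo et al. obtained $1+\sqrt2/2$. Our subject is $k\ge3$, and we claim no new record for $k=2$. The evaluation of a single Boolean function with priced inputs was introduced by Charikar et al. [2002]. Cicalese and Laber [2008] determined its deterministic competitive ratio for monotone functions.

The closest precedent for Section 2.2 is the work of Derakhshan et al. [2023] on stochastic vertex cover in graphs. They take the better of a sampled optimal cover and a cover obtained by thresholding probabilities, which gives ratio $5/3$, and they refine this to $3/2$. Probability thresholds also appear in Bampis et al. [2021]. Our argument starts from the same two ideas. To handle large edges, it adds an induction on edge size and a reweighted local ratio procedure.

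The local ratio method is due to Bar-Yehuda and Even [1985] and underlies Algorithm $\mathcal P$ of Carmo et al. Section 2.3 borrows random class thresholds with constant sum from Lovász's [1975] bound for covers of $k$-partite hypergraphs. It also uses the sampling rule of Pitt [1985]. Section 3 uses systematic sampling [Madow 1949], a sorting argument as in Shmoys and Tardos [1993], and derandomization by a pessimistic estimator [Raghavan 1988].

## 2. THE SEQUENTIAL CASE

No deterministic algorithm for $\mathsf{sD}k\mathsf{O}$ has deficiency below $k$, and no randomized one has deficiency below $(k+1)/2$ [Carmo et al. 2007, Corollary 2.4]. We first describe a deterministic procedure whose guarantee can be distributed unevenly among the vertices. Both of our randomized algorithms use it.

### 2.1 A Reweighted Deterministic Algorithm

Suppose that in the current state we are given numbers $t_v>0$, for $v\notin Q$, such that

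$$\sum_{v\in e\setminus Q}t_v\le1\quad\text{for every open edge }e.\tag{2}$$

**Algorithm** Finish$(t)$

1. Set $c_v\leftarrow\gamma(v)/t_v$ for each $v\notin Q$.
2. While there is an open edge $e$:
   - let $\theta$ be the least value of $c_v$ among the unevaluated vertices of $e$;
   - subtract $\theta$ from $c_v$ for each of these vertices;
   - evaluate one of them that has $c_v=0$.

**Lemma 2.1.** *If (2) holds, then for every evaluation $S$ the cost of* Finish$(t)$ *is at most $\sum_{v\in S\setminus Q}\gamma(v)/t_v$, where $Q$ is the set evaluated before the call.*

*Proof.* Let $\Theta$ be the sum of the values $\theta$ over all iterations. When $v$ is evaluated, $\gamma(v)$ equals $t_v$ times the total amount subtracted from $c_v$. By (2), the total cost is therefore at most $\Theta$.

By (1), each iteration subtracts $\theta$ from $c_v$ for some $v\in S\setminus Q$. No $c_v$ becomes negative, so $\Theta\le\sum_{v\in S\setminus Q}\gamma(v)/t_v$. □

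### 2.2 A Randomized Algorithm with Deficiency $(2k+1)/3$

Fix $G$ and $\gamma$, and choose an optimal evaluation $S_\delta$ for each $\delta$. Put $\rho_r=(2r+1)/3$. We first assume that $\delta$ is drawn from a known distribution, and then remove this assumption by the minimax theorem.

Two strategies will be combined. The first evaluates an independent sample of the optimal solution, and does well on vertices that are fairly likely to be in the optimum. The second calls Finish with large values $t_v$ on the unlikely vertices, and does well on those.

**Lemma 2.2.** *Let $r\ge1$, and consider a state in which every open edge has at most $r$ unevaluated vertices. Let $\pi$ be a distribution on the functions $\delta$ that agree with this state. Then some deterministic strategy completes the evaluation at expected cost at most $\rho_r\,\mathbb E_\pi[\gamma(S_\delta\setminus Q)]$.*

*Proof.* We use induction on $r$ and, for fixed $r$, on the number of unevaluated vertices. Whenever we apply the induction hypothesis, we condition $\pi$ on the answers received. After answers of probability zero, the strategy may continue arbitrarily.

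There is nothing to prove if no edge is open. If $r=1$, we evaluate the remaining vertices of the open edges, all of which lie in $S_\delta$ by (1).

Let $r\ge2$, write $\rho=\rho_r$, and put $x_v=\mathbb P_\pi(v\in S_\delta)$ for $v\notin Q$. The bound to be proved is $\rho\sum_v\gamma(v)x_v$. If $x_v\ge1/\rho$ for some $v$, we evaluate $v$ at cost $\gamma(v)\le\rho\gamma(v)x_v$ and apply induction. So assume that $x_v<1/\rho$ for all $v\notin Q$.

*Strategy A.* Draw $\delta'$ from $\pi$, independently of $\delta$, and evaluate $S_{\delta'}\setminus Q$. By (1) applied to $\delta'$, every edge that stays open now has at most $r-1$ unevaluated vertices. Continue by induction. A vertex $v$ lies in $S_\delta\setminus S_{\delta'}$ with probability $x_v(1-x_v)$, so the expected cost is at most

$$\sum_{v\notin Q}\gamma(v)\,x_v\bigl(1+\rho_{r-1}(1-x_v)\bigr).\tag{3}$$

*Strategy B.* Note that $r-\rho=(r-1)/3>0$, and set

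$$t_v=\frac{1-\rho x_v}{r-\rho}>0.$$

Taking expectations in (1) gives $\sum_{v\in e\setminus Q}x_v\ge1$ for every open edge $e$. Since $|e\setminus Q|\le r$, condition (2) follows. Evaluate every vertex with $x_v\ge1/r$, which preserves (2), and then call Finish$(t)$. By Lemma 2.1, the expected cost is at most

$$\sum_{v\notin Q}\gamma(v)\,x_v\,h(x_v),\qquad
h(x)=\begin{cases}(r-\rho)/(1-\rho x),&x\le1/r,\\ 1/x,&x\ge1/r.\end{cases}\tag{4}$$

The two expressions for $h$ both equal $r$ at $x=1/r$.

Use A with probability $r/(r+1)$ and B with probability $1/(r+1)$. By (3) and (4), it suffices to show that

$$\varphi(x)=r\bigl(1+\rho_{r-1}(1-x)\bigr)+h(x)\le(r+1)\rho$$

for $0\le x<1/\rho$. The function $\varphi$ is convex on $[0,1/r]$ and decreasing to the right of $1/r$. Its maximum is thus attained at $0$ or at $1/r$, where

$$\varphi(0)=\frac{2r^2+3r-1}{3},\qquad \varphi(1/r)=\frac{2r^2+3r+1}{3}=(r+1)\rho.$$

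The mixture therefore satisfies the bound. So does at least one of the deterministic strategies over which it averages. □

**Theorem 2.3.** *There is a randomized algorithm for $\mathsf{sD}k\mathsf{O}$ with deficiency at most $(2k+1)/3$. It runs in time $2^{O(|V|)}$ times a polynomial in the input size. The same holds for arbitrary hypergraphs with edges of size at most $k$.*

*Proof.* Consider the finite zero-sum game in which one player chooses a decision tree that stops as soon as no edge is open, and the other chooses $\delta$. The payoff is the cost of the tree on $\delta$ minus $\rho_k\gamma(S_\delta)$. By Lemma 2.2, every distribution on $\delta$ admits a tree with expected payoff at most $0$. By the minimax theorem, some distribution on trees has expected payoff at most $0$ for every $\delta$.

To compute a strategy with this guarantee, take a variable $f(\sigma,v)\ge0$ for each state $\sigma$ with an open edge and each vertex $v$ unevaluated in $\sigma$. It stands for the probability of reaching $\sigma$ and then evaluating $v$. This probability is the same for all inputs that extend $\sigma$. Impose the constraints

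$$\sum_v f(\emptyset,v)=1,\qquad
\sum_v f(\sigma,v)=\sum_{u\text{ evaluated in }\sigma}f(\sigma-u,u)\quad(\sigma\ne\emptyset),$$

$$\sum_{\sigma\subseteq\delta}\sum_v f(\sigma,v)\gamma(v)\le\rho_k\gamma(S_\delta)\quad\text{for every }\delta.$$

This system has $2^{O(|V|)}$ variables and constraints, and the distribution on trees shows that it is feasible. Given any solution, evaluate $v$ in state $\sigma$ with probability proportional to $f(\sigma,v)$. By induction on the number of evaluated vertices, this algorithm realizes the probabilities $f$. Hence it has the stated deficiency. We have not used the vertex classes. □

### 2.3 A Polynomial Randomized Algorithm

Strategy A needs optimal covers, which are hard to compute. We now use the vertex classes instead. We give the classes random thresholds whose sum is constant, so that (2) holds for all edges at once.

**Lemma 2.4.** *For every $k\ge2$ one can sample $a_1,\dots,a_k$, each uniform on $[8/5,16/5]$, with $\sum_i a_i=12k/5$.*

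*Proof.* Let $\xi$ be uniform on $[0,1)$. The pair $(\xi,1-\xi)$ has uniform coordinates with average $1/2$. So does the triple that equals $(\xi,\xi+\frac12,1-2\xi)$ if $\xi<\frac12$, and $(\xi,\xi-\frac12,2-2\xi)$ otherwise. Concatenate pairs and at most one triple to obtain $U_1,\dots,U_k$, and put $a_i=\frac85(1+U_i)$. □

Let $g(u)=\max\{0,\,3/2-1/u\}$, with $g(0)=0$. This function is nondecreasing and $9/4$-Lipschitz. Divide $[0,8/7]$ into $1000$ equal intervals. Let $\Phi$ be the convex piecewise linear function with $\Phi(0)=0$ whose slope on each interval is the value of $g$ at its right endpoint. In a given state, consider the program

$$\begin{aligned}
\text{minimize}\quad&\sum_{v\notin Q}\gamma(v)\Phi(u_v)\\
\text{subject to}\quad&\sum_{v\in e\setminus Q}u_v\ge k\quad\text{for every open edge }e,\\
&0\le u_v\le8/7\quad\text{for every }v\notin Q.
\end{aligned}\tag{5}$$

This can be written as a linear program of polynomial size. It is feasible if every open edge has at least $7k/8$ unevaluated vertices.

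Given an optimal solution $u$ and optimal dual multipliers $y_e\ge0$ for the edge constraints, define

$$q_v=\frac1{\gamma(v)}\sum_{e\ni v}y_e,\qquad
\mu_v=\begin{cases}q_v-g(8/7),&u_v=8/7,\\0,&\text{otherwise.}\end{cases}$$

By optimality, $u_v$ minimizes the function $s\mapsto\Phi(s)-q_vs$ on $[0,8/7]$. Comparing $q_v$ with the slopes of $\Phi$ at $u_v$ gives $q_v\ge g(u_v)$. If $u_v<8/7$, it also gives $q_v\le g(u_v)+\frac94\cdot\frac8{7000}$. Consequently

$$\mu_v\ge0\qquad\text{and}\qquad g(u_v)\le q_v-\mu_v\le g(u_v)+\tfrac1{250}.\tag{6}$$

**Algorithm** $\mathcal R$

While there is an open edge, do one of the following.

1. If some open edge $e$ has $|e\setminus Q|<7k/8$, evaluate one vertex $v\in e\setminus Q$, chosen with probability proportional to $1/\gamma(v)$.
2. Otherwise, solve (5) and put $Z=1+\sum_vu_v\mu_v$. Choose one action at random: evaluate the single vertex $v$ with probability $u_v\mu_v/Z$, or call Perturb$(u)$ with probability $1/Z$.

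**Algorithm** Perturb$(u)$

1. Sample $a_1,\dots,a_k$ as in Lemma 2.4.
2. For each $i$ and each $v\in V_i\setminus Q$, set $t_v\leftarrow(a_i-\frac75u_v)/k$, and evaluate $v$ if $a_i\le\frac{12}5u_v$.
3. Call Finish$(t)$.

#### 2.3.1 Algorithm Analysis

Fix $\delta$ and an optimal evaluation $S$.

**Lemma 2.5.** *The expected cost of* Perturb$(u)$ *is at most*

$$\sum_{v\notin Q}\gamma(v)u_v(q_v-\mu_v)+k\sum_{v\in S\setminus Q}\gamma(v)\Bigl(\frac78-(q_v-\mu_v)\Bigr).$$

*Proof.* We first check that Lemma 2.1 applies. All $t_v$ are nonnegative, because $\frac75u_v\le\frac85\le a_i$. A vertex not evaluated in Step 2 has $kt_v>u_v\ge0$. An edge has at most one vertex in each class, so every edge $e$ that is open at the start satisfies

$$\sum_{v\in e\setminus Q}t_v\le\frac1k\Bigl(\sum_ia_i-\frac75\sum_{v\in e\setminus Q}u_v\Bigr)\le\frac{12}5-\frac75=1.$$

Thus (2) holds when Finish is called.

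Step 2 evaluates $v$ with probability $\max\{0,\frac32u_v-1\}=u_vg(u_v)$. By Lemma 2.1, the expected cost of Step 3 is at most $k\sum_{v\in S\setminus Q}\gamma(v)\beta(u_v)$, where

$$\beta(u)=\frac58\int_{\max\{8/5,\,12u/5\}}^{16/5}\frac{da}{a-7u/5}
=\frac58\ln\frac{16-7u}{\max\{8-7u,\ 5u\}}.$$

We bound $g+\beta$ on $[0,8/7]$. On $[0,2/3]$, the function $g$ vanishes and $\beta$ is increasing. For $u\ge2/3$, substituting $s=1/u$ gives

$$g(u)+\beta(u)=\frac32-s+\frac58\ln\frac{16s-7}5.$$

The right side is concave in $s$, with its maximum at $s=17/16$. Hence

$$g(u)+\beta(u)\le\frac7{16}+\frac58\ln2<0.871=\frac78-\frac1{250}.$$

Together with (6), this gives $g(u_v)\le q_v-\mu_v$ and $\beta(u_v)\le\frac78-(q_v-\mu_v)$. The lemma follows. □

**Theorem 2.6.** *For every $k\ge2$, Algorithm $\mathcal R$ runs in polynomial time and has deficiency at most $7k/8$ for $\mathsf{sD}k\mathsf{O}$.*

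*Proof.* Each iteration evaluates a vertex or finishes the run, so at most $|V|$ linear programs are solved.

Let $\rho=7k/8$. We show, by induction on the number of unevaluated vertices, that the expected remaining cost is at most $\rho\gamma(S\setminus Q)$. By the induction hypothesis, evaluating a single vertex $v$ and continuing exceeds this bound in expectation by at most $\gamma(v)(1-\rho\mathbf 1_S(v))$.

In Step 1, put $Z'=\sum_{v\in e\setminus Q}1/\gamma(v)$. The expected excess is at most

$$\frac{|e\setminus Q|-\rho\,|S\cap(e\setminus Q)|}{Z'},$$

which is negative by (1).

In Step 2, Lemma 2.5 bounds the excess of Perturb by

$$\sum_{v\notin Q}\gamma(v)u_v(q_v-\mu_v)-k\sum_{v\in S\setminus Q}\gamma(v)(q_v-\mu_v).$$

Whenever $\mu_v>0$ we have $\rho u_v=k$. Hence the excesses of the single evaluations, weighted by $u_v\mu_v$, sum to at most

$$\sum_{v\notin Q}\gamma(v)u_v\mu_v-k\sum_{v\in S\setminus Q}\gamma(v)\mu_v.$$

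Adding these two expressions, we see that $Z$ times the expected excess is at most

$$\sum_{v\notin Q}\gamma(v)u_vq_v-k\sum_{v\in S\setminus Q}\gamma(v)q_v.$$

By complementary slackness, the first sum equals $k\sum_ey_e$. By (1), we have $\sum_{v\in S\setminus Q}\gamma(v)q_v\ge\sum_ey_e$. The expected excess is therefore at most $0$. □

## 3. THE DISTRIBUTED CASE

We first show that the deficiency of a randomized algorithm for $\mathsf{dD}k\mathsf{O}$ must grow linearly in $k$. We then give a non-preemptive algorithm that matches this order of growth, and derandomize it at the price of a logarithmic factor.

### 3.1 Lower Bounds

**Theorem 3.1.** *Every randomized algorithm for $\mathsf{dD}k\mathsf{O}$, with or without preemption, has deficiency at least $(k+1)/2$.*

*Proof.* Let $G$ consist of $n$ disjoint edges, with unit costs. In each edge, independently, make one uniformly chosen vertex false and the others true.

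Fix the random choices of the algorithm and the values outside an edge $e$. If all of $e$ were true, the algorithm would complete all its vertices, say in the order $v_1,\dots,v_k$. If instead $v_j$ is the false vertex, the run is unchanged until $v_j$ is completed, so at least $j$ vertices of $e$ are evaluated. Thus at least $n(k+1)/2$ vertices are evaluated in expectation, and the expected cost is at least $n(k+1)/(2k)$.

The optimum is $\max_iN_i$, where $N_i$ counts the false vertices in $V_i$. Each $N_i$ has mean $n/k$, and the variances sum to at most $n$. Hence $\mathbb E[\max_iN_i]\le n/k+\sqrt n$. Letting $n\to\infty$ proves the claim. □

### 3.2 Algorithms for the Non-Preemptive Model

Let $T=\mathrm{opt}(\mathcal I)$, and let $S$ be an optimal evaluation. Then

$$\gamma(S)\le kT\qquad\text{and}\qquad\gamma(v)\le T\quad\text{for all }v\in S.\tag{7}$$

Our algorithms work in rounds, and a round starts only when the previous one has ended on all processors.

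Each round begins by computing a new maximal packing. Start with $y=0$ and scan the open edges. Raise each $y_e$ as far as the constraints $\sum_{e'\ni v}y_{e'}\le\gamma(v)$, for $v\notin Q$, permit. Put

$$D=\sum_ey_e>0,\qquad p_v=\frac1{\gamma(v)}\sum_{e\ni v}y_e\in[0,1]\quad(v\notin Q).$$

Every open edge contains an unevaluated vertex with $p_v=1$. Moreover, the partition and (1) give

$$\sum_{v\in V_i\setminus Q}\gamma(v)p_v\le D\le\sum_{v\in S\setminus Q}\gamma(v)p_v\qquad(1\le i\le k).\tag{8}$$

A preemptive algorithm could perform a fraction $p_v$ of the work on each vertex $v$ within time $D$. We instead perform all of the work on $v$ with probability $p_v$.

**Lemma 3.2.** *Let $L$ be a set of vertices of cost at most $b$, and let $p_v\in[0,1]$ for $v\in L$. One can construct in polynomial time a distribution on at most $|L|+1$ subsets $X\subseteq L$ such that $\mathbb P(v\in X)=p_v$ for all $v\in L$, and always*

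$$\gamma(X)\le b+\sum_{v\in L}\gamma(v)p_v.$$

*Proof.* Sort $L$ by nonincreasing cost. Starting at $0$, assign to its vertices consecutive half-open intervals of lengths $p_v$. Choose $\xi$ uniformly in $[0,1)$, and let $X$ consist of the vertices whose intervals contain one of the points $\xi,\xi+1,\xi+2,\dots$. Then $\mathbb P(v\in X)=p_v$. The set $X$ changes only when $\xi$ passes the fractional part of an endpoint, which bounds the number of outcomes.

Let $f(s)$ be the cost of the vertex whose interval contains $s$, or $0$ if there is none. Since $f$ is nonincreasing,

$$\gamma(X)=\sum_{j\ge0}f(\xi+j)\le b+\int_0^\infty f(s)\,ds=b+\sum_{v\in L}\gamma(v)p_v.\qquad\square$$

**Algorithm** Round$(b)$, executed by each processor $i$

1. Let $L_i=\{v\in V_i\setminus Q:\gamma(v)\le b\}$.
2. Choose a set $X_i$ in the support of the distribution that Lemma 3.2 gives for $L_i$.
3. Evaluate $X_i$, and every other unevaluated vertex of $V_i$ with $p_v=1$.

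Write $\gamma_{\max}=\max_v\gamma(v)$. By Lemma 3.2 and (8), a round lasts at most

$$D+\min\{b,\gamma_{\max}\}.\tag{14}$$

A round evaluates every vertex with $p_v=1$, so it evaluates a new vertex of each open edge. Hence there are at most $k$ rounds. We denote by $W$ the sum of the values $D$ over all rounds.

#### 3.2.1 A Randomized Algorithm

Algorithm $\mathcal N$ repeats the following until no edge is open. It computes the packing, draws $b$ uniformly from $[0,D]$, and runs Round$(b)$ with each $X_i$ sampled from its distribution.

**Theorem 3.3.** *Algorithm $\mathcal N$ is non-preemptive, runs in polynomial time, and has expected cost at most $\min\{3kT,\ kT+2k\gamma_{\max}\}$. In particular, $d(\mathcal N)\le3k$.*

*Proof.* Put $m=\min\{T,\gamma_{\max}\}$, and condition on the history before a round. By (7), a vertex $v\in S\setminus Q$ has $\gamma(v)\le m$. It is therefore evaluated in this round with probability at least $p_v\max\{0,1-m/D\}$. By (8), the expected decrease of $\gamma(S\setminus Q)$ in the round is at least $D-m$.

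The total decrease is at most $\gamma(S)\le kT$, and there are at most $k$ rounds. Hence

$$\mathbb E[W]\le kT+km.$$

By (14), the expected duration of a round is at most $3D/2$. This bounds the expected cost by $\frac32\mathbb E[W]\le3kT$. The duration is also at most $D+\gamma_{\max}$, which gives the bound $\mathbb E[W]+k\gamma_{\max}\le kT+2k\gamma_{\max}$. □

#### 3.2.2 A Deterministic Algorithm

A deterministic choice of $X_i$ may pass over a vertex of $S$ many times. We limit this by giving each vertex a weight that grows whenever the vertex is passed over.

Fix a rational $\varepsilon\in(0,1/2)$. Algorithm $\mathcal N_\varepsilon$ keeps a number $z_v$ for each vertex, initially $1$, and uses $b=\varepsilon D$ in every round. After a round, each $v\in L_i\setminus X_i$ is updated by

$$z_v\leftarrow\frac{z_v}{1-(1-\varepsilon)p_v}.$$

All other values $z_v$ are unchanged. Among the at most $|L_i|+1$ candidates for $X_i$, processor $i$ chooses one that minimizes the value, after the round, of

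$$\Psi_i=\sum_{v\in V_i\setminus Q}\gamma(v)(z_v-1)+\varepsilon\sum_{v\in V_i\cap Q}\gamma(v)z_v.$$

This value does not depend on the answers, so the choice can be made in advance. Each $z_v$ is a product of at most $k$ rationals of polynomial size, and the algorithm runs in polynomial time.

**Theorem 3.4.** *Algorithm $\mathcal N_\varepsilon$ is deterministic and non-preemptive, and*

$$d(\mathcal N_\varepsilon)\le\frac{1+\varepsilon}{1-2\varepsilon}\,k\Bigl(\frac1\varepsilon+\ln\frac k{\varepsilon^2}\Bigr).$$

*For $k\ge2$ and $\varepsilon=1/(3+\lceil\sqrt{\ln k}\,\rceil)$, this is $k\ln k+O(k\sqrt{\ln k})$.*

*Proof.* We first show that a round increases $\Psi_i$ by at most $D$. Suppose that $X_i$ were sampled as in Lemma 3.2. Consider $v\in L_i$, and write $p=p_v$ and $z=z_v$. Since

$$\frac{1-p}{1-(1-\varepsilon)p}\le1-\varepsilon p,$$

the expected new term of $v$, divided by $\gamma(v)$, is

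$$(1-p)\Bigl(\frac z{1-(1-\varepsilon)p}-1\Bigr)+p\,\varepsilon z\le(z-1)+p.$$

A vertex outside $L_i$ changes its term only if it is evaluated in this round. It then has $p_v=1$, and its term grows by at most $\gamma(v)$. By (8), the expected increase of $\Psi_i$ is at most $D$. The increase under the minimizing choice is no larger.

Initially $\Psi_i=0$, so $\Psi_i\le W$ at the end. The term of each vertex $v$ is at least $\varepsilon\gamma(v)(z_v-1)\ge0$. The final values therefore satisfy

$$\sum_{v\in V}\gamma(v)(z_v-1)\le kW/\varepsilon.\tag{15}$$

Call a round *long* if $D\ge T/\varepsilon$. The other rounds contribute at most $kT/\varepsilon$ to $W$. In a long round we have $b\ge T$, so every unevaluated vertex $v\in S$ belongs to its set $L_i$. If such a vertex is passed over, $\ln z_v$ grows by at least $(1-\varepsilon)p_v$. In the round in which it is evaluated, $p_v\le1$. Summing the second inequality of (8) over the long rounds gives

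$$W\le\frac{kT}\varepsilon+\sum_{v\in S}\gamma(v)\Bigl(1+\frac{\ln z_v}{1-\varepsilon}\Bigr).$$

Put $M=k/\varepsilon^2\ge1$. By concavity, $\ln z\le\ln M+(z-1)/M$ for all $z\ge1$. Using (7) and (15), we obtain

$$W\le\frac{kT}\varepsilon+kT+\frac{kT\ln M+\varepsilon W}{1-\varepsilon}.$$

Multiplying by $1-\varepsilon$ and rearranging yields

$$(1-2\varepsilon)W\le kT\Bigl(\frac1\varepsilon+\ln M\Bigr).$$

By (14), the cost of the run is at most $(1+\varepsilon)W$, which proves the theorem. □

## 4. OPEN PROBLEMS

We leave the following questions.

—The best randomized deficiency for $\mathsf{sD}k\mathsf{O}$ lies between $(k+1)/2$ and $(2k+1)/3$. Is it $(1/2+o(1))k$? Can $(2k+1)/3$ be achieved in polynomial time?

—Is there a deterministic polynomial time algorithm with deficiency $O(k)$ in the non-preemptive model? Can the constant $3$ in Theorem 3.3 be lowered to $1$?

## REFERENCES

Bampis, E., Dürr, C., Erlebach, T., de Lima, M. S., Megow, N., and Schlöter, J. 2021. Orienting (hyper)graphs under explorable stochastic uncertainty. arXiv:2107.00572.

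Bar-Yehuda, R. and Even, S. 1985. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics 25*, 27–46.

Carmo, R., Feder, T., Kohayakawa, Y., Laber, E., Motwani, R., O'Callaghan, L., Panigrahy, R., and Thomas, D. 2007. Querying priced information in databases: The conjunctive case. *ACM Transactions on Algorithms 3*, 1.

Charikar, M., Fagin, R., Guruswami, V., Kleinberg, J., Raghavan, P., and Sahai, A. 2002. Query strategies for priced information. *Journal of Computer and System Sciences 64*, 4, 785–819.

Cicalese, F. and Laber, E. S. 2008. Function evaluation via linear programming in the priced information model. In *Proceedings of ICALP 2008*. 173–185.

Derakhshan, M., Durvasula, N., and Haghtalab, N. 2023. Stochastic minimum vertex cover in general graphs: A 3/2-approximation. arXiv:2302.02567.

Laber, E. S., Parekh, O., and Ravi, R. 2002. Randomized approximation algorithms for query optimization problems on two processors. In *Proceedings of ESA 2002*.

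Lovász, L. 1975. On minimax theorems of combinatorics (in Hungarian). *Matematikai Lapok 26*, 209–264.

Madow, W. G. 1949. On the theory of systematic sampling, II. *Annals of Mathematical Statistics 20*, 333–354.

Pitt, L. 1985. A simple probabilistic approximation algorithm for vertex cover. Tech. Rep. YALEU/DCS/TR-404, Yale University.

Raghavan, P. 1988. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences 37*, 130–143.

Shmoys, D. B. and Tardos, É. 1993. An approximation algorithm for the generalized assignment problem. *Mathematical Programming 62*, 461–474.
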